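\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\BE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\mar}{\mathrm{mar}}

\title{List Replicable Reinforcement Learning\\ with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning (RL) algorithm is list replicable if, with high probability, its output belongs to a short list determined by the environment. Known guarantees are tabular, and their lists grow polynomially with the number of states. We obtain list replicability for exponentially large state spaces, given an arbitrary finite class $\F$ that contains the optimal $Q$-function. If the Bellman rank over all roll-in policies is small, polynomially many episodes suffice to return a near-optimal randomized policy from a list of size $O(\log^2|\F|\cdot\log(|S||A|H/\epsilon))$. This size does not depend on the rank, and $\Omega(\log|\F|\log|S|)$ can be necessary. We then study strong list replicability, where the whole sequence of executed policies must come from a short list. For low-rank MDPs with unknown features, including Block MDPs, we achieve list and sample complexity polynomial in the rank, $|A|$, $H$, $1/\epsilon$, $\log|\F|$ and $\log|S|$. For every class of low Bellman rank, a recursive exploration scheme achieves quasi-polynomial bounds. Finally, some structural assumption is needed: there is a realizable class that is PAC learnable from a constant number of episodes, but on which the list or the number of episodes must be exponential in the horizon.
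\end{abstract}

\section{Introduction}

Two runs of a learning algorithm on the same problem can end with very different answers, which makes a result hard to reproduce or audit. \emph{List replicability} \cite{DPVV,CMY} limits this variation. For every instance there should be a list of $k$ good answers that contains the output with high probability, even though the runs share no randomness.

B.~Zhang, Chen, Pavan, Vinodchandran, Yang and Wang \cite{ZCP} brought this notion to reinforcement learning (RL). Their \emph{weak} form constrains the returned policy. Their \emph{strong} form also constrains every policy executed during training. For a Markov decision process (MDP) with state space $S$, action space $A$ and horizon $H$, they obtained lists of size $O(|S|^2|A|H^2)$ and $O(|S|^3|A|H^3)$ respectively, and a lower bound of order $|S||A|H$. They left function approximation as an open direction.

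This direction matters because the unstable algorithms that motivate the subject operate on images and other rich observations. There $|S|$ is exponentially large, and a list of size $|S|$ gives no useful guarantee. Ordinary PAC theory handles such problems by assuming a class $\F$ of candidate $Q$-functions and a structural condition, such as Bellman rank $d$ \cite{JKALS}. The sample complexity then depends on $d$ and $\log|\F|$ rather than on $|S|$. We ask whether list complexity can be reduced in the same way while learning remains sample efficient.

\textbf{Theoretical Contributions.} Our first result answers this question for the weak form.

\begin{theorem}[Informal version of Theorem~\ref{thm:weak} and Corollary~\ref{cor:weak}]\label{thm:i1}
Suppose that $Q^*\in\F$ and that the Bellman rank over all roll-in policies is at most $d$. There is a weakly $k$-list replicable algorithm with
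\[
k=O\bigl(\log^2|\F|\cdot\log(|S||A|H/\epsilon)\bigr)
\]
that returns an $\epsilon$-optimal randomized policy with probability at least $1-\delta$. It uses $\poly(d,|A|,H,\log|\F|,\log|S|,1/\epsilon)\cdot\log(2/\delta)$ episodes.
\end{theorem}

The proof is a black-box reduction. It applies to any PAC algorithm that can learn the remainder of an episode after a given roll-in policy. Our second result controls the whole training run.

\begin{theorem}[Informal version of Theorems~\ref{thm:lowrank} and~\ref{thm:general}]\label{thm:i2}
Suppose that $Q^*\in\F$, and let $L=4dH|A|\ln(2|S||A||\F|)/\epsilon$.
\begin{enumerate}
\item If the transition matrices have rank at most $d$, there is a strongly $k$-list replicable algorithm with $k=\poly(L)$ that uses $\poly(L,1/\delta)$ episodes. It needs no knowledge of the features.
\item If the Bellman rank is at most $d$, there is a strongly $k$-list replicable algorithm with $k=L^{O(\log L)}$ that uses $L^{O(\log L)}\poly(1/\delta)$ episodes. For $Q$-type Bellman rank, the leading factor $|A|$ in $L$ can be dropped.
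\end{enumerate}
Both algorithms execute only deterministic policies and return the greedy policy of a member of $\F$.
\end{theorem}

None of these list sizes depends on $\delta$. Our last result shows that polylogarithmic list sizes can be necessary, and that realizability together with PAC learnability is not enough.

\begin{theorem}[Informal version of Theorems~\ref{thm:lb1} and~\ref{thm:lb2}]\label{thm:i3}
Some classes of rank-one MDPs require lists of size $\Omega(\log|\F|\log|S|)$. There is also a class with $Q^*\in\F$, two actions and $|S|,|\F|\le2^{O(H)}$ that is PAC learnable from $O(\epsilon^{-2}\log^2(2/\delta))$ episodes, but on which every weakly list replicable algorithm needs $2^{\Omega(H)}$ episodes or lists of size $2^{\Omega(H)}$.
\end{theorem}

The first statement is a direct consequence of a theorem of G.~Zhang \cite{GZ}. All our results are statistical. As is usual at this level of generality, the algorithms are not computationally efficient.

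\section{Related Work}

Impagliazzo, Lei, Pitassi and Sorrell \cite{ILPS} defined replicability with shared randomness, called $\rho$-replicability. It has been studied for tabular RL \cite{KVYZ,EHKS,HLYY} and for linear MDPs with known features \cite{EHK}. Such guarantees allow a different output for every seed, so they do not by themselves give short lists. List replicability has been studied for bandits \cite{CPV} and for mean estimation \cite{DPVV,VDPRV,CBPV}. The closest work to ours is \cite{ZCP}. We use two of its ideas: the planner that takes the first action within a random tolerance of the best, and the reuse of one random threshold for many comparisons.

For realizable classification with $m$ concepts on $n$ points, G.~Zhang \cite{GZ} proved that lists of size $O(\log m\log n)$ suffice and can be necessary. The sample size in that upper bound comes from a compactness argument. The same paper describes an earlier $O(\log^2m\log n)$ bound of its author, based on entropy tilting and nonlinear encoding, and a short proof of that bound by Blondal, Hatami, Hatami, Lalov and Tretiak. Our Lemma~\ref{lem:hard} is a version of the $O(\log^2m\log n)$ bound for convex hulls, with an explicit robustness radius. We include its proof because we need the radius, and we do not claim the method as new. These works concern one fixed data distribution, whereas in RL the data depend on the learner's earlier decisions.

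Bellman rank and the elimination algorithm OLIVE are due to Jiang et al.~\cite{JKALS}. The $Q$-type variant and the potential argument we use appear in \cite{JLM,DKL}. Several other known tools enter our proofs:
\begin{itemize}
\item Hopkins et al.~\cite{HLYY} round the average output of a non-replicable learner, and Ross and Bagnell \cite{RB} imitate a policy one level at a time.
\item Fixing a few seeds by a union bound is Newman's argument \cite{New}, and exponential perturbations are used as in \cite{MPX}.
\item Small emulators of large MDPs appear in \cite{GMR,KLS}.
\item Our recursion is modeled on the halving arguments of space-bounded computation \cite{Sav,SZ}.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} We write $[N]=\{0,\dots,N-1\}$ and $t_+=\max\{t,0\}$. A norm without a subscript is the maximum norm. An $r$-cover of a set $X$ is a finite set within distance $r$ of every point of $X$. An $r$-net is an $r$-cover contained in $X$. We take $\epsilon,\delta\in(0,1)$.

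\textbf{Markov Decision Process.} An MDP $M$ has a finite state space $S$, a finite ordered action space $A$ with $|A|\ge2$, levels $h\in[H]$ and an initial state $s_0$. At level $h$ the agent takes an action $a_h$, receives a reward $r_h\in[0,1]$ with mean $R_h(s_h,a_h)$, and moves to $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Transitions and rewards are unknown. We normalize so that $\sum_hr_h\le1$; the model of \cite{ZCP} takes this form after dividing rewards by $H$. Policies are Markov and may be randomized. The symbols $Q_h^\pi,V_h^\pi,Q_h^*,V_h^*$ have their usual meaning, $V^\pi=V_0^\pi(s_0)$ and $V^*=V_0^*(s_0)$. A policy is $\epsilon$-optimal if $V^\pi\ge V^*-\epsilon$. An algorithm runs for a bounded number of episodes, and in each one it executes a policy and observes the trajectory.

\textbf{Function Approximation.} The learner knows a finite class $\F$, with $|\F|\ge2$, of tuples $f=(f_h)_{h\in[H]}$ of functions $f_h:S\times A\to[0,1]$. Let $V_{f,h}(s)=\max_af_h(s,a)$, $V_{f,H}=0$ and $V_f=V_{f,0}(s_0)$. Let $\pi_f$ be the greedy policy of $f$. All ties in this paper are broken in a fixed order. We call $M$ \emph{$\zeta$-realizable} if $\|f^*-Q^*\|\le\zeta$ for some $f^*\in\F$.

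\textbf{Bellman Rank.} For a policy $\pi$ and $g\in\F$, let
\[
\BE_h(\pi,g)=\E\bigl[g_h(s_h,a_h)-r_h-V_{g,h+1}(s_{h+1})\bigr],
\]
where $s_h$ is reached by $\pi$. The action $a_h$ is chosen by $\pi$ in the \emph{$Q$-type} definition and by $\pi_g$ in the \emph{$V$-type} definition. The \emph{Bellman rank} is at most $d$ if each matrix $(\BE_h(\pi_f,g))_{f,g\in\F}$ has rank at most $d$. The \emph{all-policy Bellman rank} is at most $d$ if this holds with rows indexed by all policies. The learner knows $d\ge1$ and the type.

We say that $M$ has \emph{rank} at most $d$ if each $P_h$ does, as an $|S||A|\times|S|$ matrix. Block MDPs with $d$ latent states are an example. In this case the all-policy $V$-type Bellman rank is at most $d$ for every $\F$. Indeed, $\BE_h(\pi,g)$ is linear in the law of $s_h$, which is fixed for $h=0$ and lies in the row space of $P_{h-1}$ otherwise.

Put $b=1$ for $Q$-type and $b=|A|$ for $V$-type, and define the size parameter
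\[
L=4dHb\ln(2|S||A||\F|)/\epsilon .
\]
\emph{Realizable} will mean $\zeta$-realizable with $\zeta\le L^{-C}$, where $C$ is a sufficiently large absolute constant. Allowing $\zeta>0$ lets $\F$ be a net of an infinite class.

\textbf{List Replicability in RL.} Following \cite{ZCP}, an algorithm is \emph{weakly $(k,\epsilon,\delta)$-list replicable} on a class $\M$ if every $M\in\M$ has a list of at most $k$ $\epsilon$-optimal policies that contains the output with probability at least $1-\delta$. The \emph{trace} of a run is the sequence of executed policies followed by the output. The algorithm is \emph{strongly $(k,\epsilon,\delta)$-list replicable} if every $M\in\M$ has a list of at most $k$ traces, each with an $\epsilon$-optimal output, that contains the trace with probability at least $1-\delta$.

\section{Overview of New Techniques}

The tabular analysis estimates the action gaps at every reachable state and counts one breakpoint per gap. With exponentially many states, neither step is available. Algorithms such as OLIVE instead run $T\approx dH$ adaptive rounds of exploration. If each round is rounded to one of $k$ outcomes, the resulting list has size $k^T$. We avoid this growth in three ways.

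\textbf{Imitating a Canonical Policy.} Apply the planner of \cite{ZCP} to the true $Q^*$, with a fresh tolerance at each step. This defines a near-optimal policy $\pi^\circ$ that depends only on $M$. A non-replicable learner can find $f\in\F$ whose planner agrees with $\pi^\circ$ on most trajectories of $\pi^\circ$. Different runs may disagree elsewhere, but they all imitate the same policy, so a vote among them is near-optimal too. The vote shares lie in the convex hull of $|\F|$ Boolean vectors, and one rounding of this point at constant accuracy gives a short list.

\textbf{Fixing the Seeds in Advance.} Strong replicability does not permit non-replicable runs. We therefore perturb the choices of OLIVE by a random seed, so that for any fixed MDP every choice is likely to be made with a clear margin. A set of $k$ fixed seeds then contains a good seed for each of nearly $2^k$ MDPs. We show that all Bellman errors of a low-rank MDP can be approximately recovered from a short record, even though its features are arbitrary. A polynomial number of seeds therefore serves the whole class.

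\textbf{Recursive Merging.} Low Bellman rank alone provides no such record, so we let the computation branch and merge the branches again. To perform $2^j$ rounds, we perform $2^{j-1}$ rounds, round their outcome in $k$ ways, continue from each rounding for $2^{j-1}$ more rounds, and average the results. Averaging loses no progress, because the log-determinant potential is concave. The weight of a branch vanishes before its rounding becomes ambiguous, so the average is a stable function of the MDP. The recursion tree has $(k+1)^{\log_2T}$ leaves, and a single random threshold decides which of them are visited.

\section{Robust Selection and Rounding}\label{sec:tools}

This section states four tools, whose proofs are in Appendix~\ref{app:tools}. The first is the threshold argument of \cite{ZCP}.

\begin{lemma}\label{lem:threshold}
Fix reals $\mu_1,\dots,\mu_K$. Let $\theta$ be uniform on $(\eta,2\eta)$ and let $\Delta=\delta\eta/(4K)$. The vector $(\one[\mu_i>\theta])_i$ takes at most $K+1$ values. With probability at least $1-\delta/2$, it is unchanged by every perturbation of the $\mu_i$ by at most $\Delta$ each.
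\end{lemma}

For $u\in\R^I$ with $2\le|I|<\infty$, let $\win(u)$ be the index of the largest entry, and let the \emph{margin} $\mar(u)$ be the difference between the two largest entries. Then
\begin{equation}\label{eq:margin}
|\mar(u)-\mar(u')|\le2\|u-u'\|,\qquad \mar(u')>2\|u-u'\|\ \Longrightarrow\ \win(u)=\win(u').
\end{equation}

\begin{lemma}\label{lem:perturb}
For $\kappa,p\in(0,1)$ there is a random vector $\xi\in[0,\kappa]^I$ such that, for every $u\in\R^I$, we have $\mar(u+\xi)\ge\kappa p/(2\ln(2|I|/p))$ with probability at least $1-p$.
\end{lemma}

The next lemma rounds a point in several ways at once, with weights that vary continuously.

\begin{lemma}\label{lem:soft}
Let $\C$ be the convex hull of $n$ vectors in $[-a,a]^I$, where $a\ge1$, and let $\alpha\in(0,1)$. There are $k$ and $\eta\le\alpha$ with $k,1/\eta\le\poly(a,\ln(2n),\ln(2|I|),1/\alpha)$, and maps $c_i:\R^I\to\C$ and $m_i:\R^I\to\R$ for $1\le i\le k$, with the following properties.
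\begin{enumerate}
\item[(a)] If $x\in\C$, then $\|c_i(x)-x\|\le\alpha$ for all $i$, and $m_i(x)\ge3\eta$ for some $i$.
\item[(b)] For all $x,x'$ we have $|m_i(x)-m_i(x')|\le2\|x-x'\|$. If $m_i(x')>2\|x-x'\|$, then $c_i(x)=c_i(x')$.
\item[(c)] Let $\rho_i(x)=(m_i(x)-2\eta)_+/\sum_l(m_l(x)-2\eta)_+$, with $0/0=0$. If $x\in\C$ and $\|x'-x\|\le\eta/4$, then $\rho(x')$ is a probability vector and $\|\rho(x')-\rho(x)\|_1\le(4k/\eta)\|x'-x\|$.
\end{enumerate}
\end{lemma}

For a single rounding at constant accuracy, a sharper bound is available.

\begin{lemma}\label{lem:hard}
Let $\C$ be the convex hull of $v_1,\dots,v_m\in\{0,1\}^N$, where $m,N\ge2$. There are a map $\mathrm{Round}:\C\to\C$ and $\eta_0\ge1/\poly(\log m,\log N)$ such that, for every $x\in\C$, the set $\{\mathrm{Round}(y):y\in\C,\ \|y-x\|\le\eta_0\}$ has $O(\log^2m\log N)$ elements, all within $1/5$ of $x$.
\end{lemma}

\section{Weakly $k$-list Replicable RL Algorithm}\label{sec:weak}

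Our reduction calls an ordinary PAC learner on the part of the episode that follows a roll-in.

\begin{definition}
A \emph{continuation learner} for $\M$ receives a policy $\pi$, a level $h$ and an accuracy $\tau$, and uses at most $n(\tau)$ episodes. It returns a policy $\pi'$ that agrees with $\pi$ on levels $0,\dots,h$. For every $M\in\M$, with probability at least $1-\tau$,
\[
\E^\pi\bigl[Q_h^*(s_h,a_h)-Q_h^{\pi'}(s_h,a_h)\bigr]\le\tau .
\]
\end{definition}

Set
\[
\kappa=\frac{\epsilon}{16H^2},\qquad \tau=\frac{\kappa^2\epsilon^2}{1024|A|^4H^3},\qquad n_G=\Bigl\lceil\frac{2|A|}{\kappa}\Bigr\rceil,\qquad G=\Bigl\{\frac{j\epsilon}{2Hn_G}:1\le j\le n_G\Bigr\}.
\]
For $f\in\F\cup\{Q^*\}$ and a tolerance $\omega\in G$, let
\[
a_f(h,s,\omega)=\min\{a\in A:V_{f,h}(s)-f_h(s,a)\le\omega\}.
\]
The \emph{planner of $f$} is the policy that draws a fresh uniform $\omega\in G$ at each step and plays $a_f(h,s,\omega)$. We encode it by the Boolean vector $v_f(h,s,\omega,a)=\one[a=a_f(h,s,\omega)]$, which has $N=H|S|n_G|A|$ coordinates. Let $\mathrm{Round}$ and $\eta_0$ be given by Lemma~\ref{lem:hard} for $(v_f)_{f\in\F}$.

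\begin{algorithm}[ht]
\caption{Weakly list replicable RL}\label{alg:weak}
\begin{algorithmic}[1]
\FOR{$\lceil\eta_0^{-2}\ln(2N/\delta)\rceil$ independent repetitions}
\FOR{$h=0,\dots,H-1$}
\STATE Let $\pi$ follow the planner of $f^{(j)}$ at each level $j<h$, and act uniformly from level $h$ on.
\STATE Call the continuation learner on $(\pi,h,\tau)$ to obtain $\pi'$.
\STATE Execute $\pi'$ for $\lceil\tau^{-2}\ln(2|\F|/\tau)\rceil$ episodes.
\STATE Let $\mathrm{Loss}_h(f)$ be the average of $\bigl(f_h(s_h,a_h)-\sum_{j\ge h}r_j\bigr)^2$ over these episodes.
\STATE Let $f^{(h)}\in\F$ minimize $\mathrm{Loss}_h$.
\ENDFOR
\STATE Let $\hat f\in\F$ minimize $\sum_h\mathrm{Loss}_h$, and record $v_{\hat f}$.
\ENDFOR
\STATE Let $y$ be the average of the recorded vectors, and let $c=\mathrm{Round}(y)$.
\RETURN the policy $\pi^c$ that draws a uniform $\omega\in G$ at each step and plays $\arg\max_ac(h,s,\omega,a)$.
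\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:weak}
Let $\M$ be a class of $\sqrt\tau$-realizable MDPs with a continuation learner. Algorithm~\ref{alg:weak} is weakly $(k,\epsilon,\delta)$-list replicable on $\M$ with $k=O(\log^2|\F|\cdot\log(|S||A|H/\epsilon))$. The number of episodes is at most
\[
(n(\tau)+1)\cdot\poly(|A|,H,\log|\F|,\log|S|,1/\epsilon)\cdot\log(2/\delta).
\]
\end{theorem}

\begin{corollary}\label{cor:weak}
Define $L$ with $b=|A|$. The realizable MDPs of all-policy Bellman rank at most $d$, of either fixed type, admit a weakly $(k,\epsilon,\delta)$-list replicable algorithm with $k=O(\log^2|\F|\cdot\log(|S||A|H/\epsilon))$ that uses $\poly(L)\log(2/\delta)$ episodes.
\end{corollary}

Both statements are proved in Appendix~\ref{app:weak}.

\section{Strongly $k$-list Replicable RL Algorithms}\label{sec:strong}

In this section $\M$ is a known class of realizable MDPs of Bellman rank at most $d$. Proofs are in Appendix~\ref{app:strong}. Our algorithms access $M$ only through the matrix
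\[
B(f,g)=B_M(f,g)=\frac1{2H}\sum_{h\in[H]}\BE_h(\pi_f,g),\qquad f,g\in\F .
\]
Its entries lie in $[-1,1]$, and its rank is at most $D=dH$. The Bellman equation and a telescoping sum give
\begin{equation}\label{eq:basic}
|B(f,f^*)|\le\zeta,\qquad V_{f^*}\ge V^*-\zeta,\qquad V_f-V^{\pi_f}=2H\,B(f,f).
\end{equation}
Put $\gamma=\epsilon/(8H)$, and call $f$ \emph{certified} if $B(f,f)\le\gamma$. By \eqref{eq:basic},
\begin{equation}\label{eq:good}
V_f\ge V^*-\epsilon/2\ \text{ and }\ B(f,f)\le2\gamma\quad\Longrightarrow\quad\pi_f\text{ is $\epsilon$-optimal}.
\end{equation}

\textbf{Probes.} A row $B(f,\cdot)$ has an unbiased estimate with entries in $[-b,b]$. For $Q$-type, execute $\pi_f$ once, add the $H$ observed Bellman residuals of $g$, and divide by $2H$. For $V$-type, go through the pairs $(h,a)$ in a fixed order, and execute $\pi_f$ with its action at level $h$ replaced by $a$. Multiply the residual of $g$ at level $h$ by $\one[\pi_{g,h}(s_h)=a]$, add these terms, and divide by $2H$.

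To \emph{probe $f$ with accuracy $\sigma$} is to average $\lceil2b^2\sigma^{-2}\ln(4K|\F|/\delta)\rceil$ such estimates and clip the entries to $[-1,1]$. Here $K$ is a bound on the number of probes, specified for each algorithm. By Hoeffding's inequality, with probability at least $1-\delta/2$ every probe returns $\hat B(f,\cdot)$ within $\sigma$ of $B(f,\cdot)$. The policies executed in a probe are determined by $f$.

\textbf{The Potential.} For a positive semidefinite $D\times D$ matrix $\Sigma$, let $\Phi(\Sigma)=\log_2\det(I+2D\Sigma/\gamma^2)$. This function is concave. Let $T=2^J$ be the least power of two with $J\ge1$ and $T>D\log_2(1+2DT/\gamma^2)$. Then $T=O(dH\log(2dH/\epsilon))$.

\begin{lemma}\label{lem:potential}
There are $\phi_f,w_g\in[-1,1]^D$ with $B(f,g)=\langle\phi_f,w_g\rangle$. Moreover:
\begin{enumerate}
\item[(a)] If $f$ is not certified and $w_f^\top\Sigma w_f\le\gamma^2/2$, then $\Phi(\Sigma+\phi_f\phi_f^\top)\ge\Phi(\Sigma)+1$.
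\item[(b)] If $\operatorname{tr}\Sigma\le TD$, then $\Phi(\Sigma)<T$.
\item[(c)] If $\sum_{i<t}B(f_i,f_t)^2\le\gamma^2/2$ for $t=1,\dots,T$, then some $f_t$ is certified.
\end{enumerate}
\end{lemma}

\subsection{Polynomial Lists for Low-Rank MDPs}

Set
\[
\Lambda=\frac{3\sqrt T}{\gamma},\qquad \eta=\min\Bigl\{\frac\gamma2,\ \frac{\epsilon}{80T\ln(4T|\F|)}\Bigr\}.
\]
Let $\mathcal N(\M,r)$ be the least size of an $r$-cover of $\{B_M:M\in\M\}$. A \emph{seed} is a tuple $\xi=(\xi_1,\dots,\xi_T)$ with $\xi_t\in[0,\epsilon/4]^\F$. Its \emph{path} on a matrix $B'$ is defined by
\begin{equation}\label{eq:path}
u_t(g)=V_g-\Lambda\max_{i<t}|B'(f_i,g)|+\xi_t(g),\qquad f_t=\win(u_t),
\end{equation}
where an empty maximum is zero. The \emph{margins} of the path are the numbers $\mar(u_t)$.

\begin{lemma}\label{lem:seeds}
There are $k_0=\lfloor\log_2\mathcal N(\M,\eta/\Lambda)\rfloor+1$ seeds such that, for every $M\in\M$, one of them has a path on $B_M$ with all margins at least $3\eta$.
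\end{lemma}

These seeds are fixed as part of Algorithm~\ref{alg:seeds}.

\begin{algorithm}[ht]
\caption{Strongly list replicable RL with fixed seeds}\label{alg:seeds}
\begin{algorithmic}[1]
\STATE Set $K=2k_0T$ and $\Delta=\delta\eta/(4K)$. Draw $\theta$ uniformly from $(\eta,2\eta)$.
\FOR{each of the $k_0$ seeds, in order}
\FOR{$t=1,\dots,T$}
\STATE Compute $\hat u_t$ by \eqref{eq:path} from the rows estimated so far for this seed.
\STATE If $\mar(\hat u_t)\le\theta$, move to the next seed.
\STATE Let $f_t=\win(\hat u_t)$, and probe $f_t$ with accuracy $\Delta/(2\Lambda)$.
\STATE If $\hat B(f_t,f_t)-\gamma\le\theta$, halt and output $\pi_{f_t}$.
\ENDFOR
\ENDFOR
\STATE Output a fixed policy.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cover}
Algorithm~\ref{alg:seeds} is strongly $(2k_0T+1,\epsilon,\delta)$-list replicable on $\M$. It uses $\poly(L,k_0)\,\delta^{-2}\log(2/\delta)$ episodes.
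\end{theorem}

For a finite model class, this gives lists of size $O(T\log(2|\M|))$. A low-rank MDP with unknown features has a number of free parameters that grows with $|S|$, but its Bellman errors can be described much more briefly.

\begin{lemma}\label{lem:record}
Let $\M$ consist of MDPs of rank at most $d$, and use $V$-type errors. For $r\in(0,1)$,
\[
\log\mathcal N(\M,r)\le\poly(d,|A|,H,\log|S|,\log|\F|,1/r).
\]
\end{lemma}

Since $\Lambda/\eta\le\poly(L)$, Theorem~\ref{thm:cover} and Lemma~\ref{lem:record} together give the following result.

\begin{theorem}\label{thm:lowrank}
Let $b=|A|$. The class of all realizable MDPs of rank at most $d$ has a strongly $(\poly(L),\epsilon,\delta)$-list replicable algorithm that uses $\poly(L)\,\delta^{-2}\log(2/\delta)$ episodes.
\end{theorem}

For example, suppose that transitions and rewards are linear in an unknown feature map, which is one of $m$ candidates, with the usual norm bounds. Take $\F$ to be a $\zeta$-net of the linear functions of these candidates, clipped to $[0,1]$. Then $\log|\F|\le\log m+O(dH\log(dH/\zeta))$, so the list size is polynomial in $\log m$.

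\subsection{Quasi-Polynomial Lists for Low Bellman Rank}

We now remove the dependence on the covering number. Define $\ell_f\in[0,1]^\F$ by $\ell_f(g)=B(f,g)^2$.

\begin{lemma}\label{lem:hull}
There is a set of at most $(2H|S|^2|A|)^2$ vectors in $[-b^2,b^2]^\F$, independent of $M$, whose convex hull $\C$ contains every $\ell_f$.
\end{lemma}

Put $\beta=\gamma^2/4$ and $\alpha=\beta/(2T)$. In this subsection, $k,\eta,c_i,m_i,\rho_i$ are given by Lemma~\ref{lem:soft} for $\C$ and $\alpha$. Thus $k,1/\eta\le\poly(L)$ and $\eta\le\gamma/2$. For $z\in\R^\F$, let $f(z)$ maximize $V_g$ subject to $z(g)\le\beta$; if no $g$ qualifies, let $f(z)$ be a fixed member of $\F$. The vector $z$ will hold rounded sums of squared Bellman errors. Set
\[
K=2(k+1)^J,\qquad \Delta=\frac{\delta\eta}{4K},\qquad \Delta_j=\frac\Delta2\Bigl(1+\frac{2k}\eta\Bigr)^{j-J}.
\]

\begin{algorithm}[ht]
\caption{Strongly list replicable RL by recursive merging}\label{alg:rec}
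\begin{algorithmic}[1]
\STATE Draw $\theta$ uniformly from $(\eta,2\eta)$ and call $\textsc{Explore}(J,0)$. If the call returns, output a fixed policy.
\STATE \textbf{Procedure} $\textsc{Explore}(j,z)$:
\IF{$j=0$}
\STATE Probe $f=f(z)$ with accuracy $\Delta_0/2$.
\STATE If $\hat B(f,f)-\gamma\le\theta$, halt the whole algorithm and output $\pi_f$.
\RETURN the vector $(\hat B(f,g)^2)_{g\in\F}$.
\ENDIF
\STATE $\hat x\gets\textsc{Explore}(j-1,z)$.
\FOR{each $i\in\{1,\dots,k\}$ with $m_i(\hat x)>\theta$, in order}
\STATE $\hat x_i\gets\textsc{Explore}(j-1,\ z+2^{j-1}c_i(\hat x))$.
\ENDFOR
\RETURN $\frac12\hat x+\frac12\sum_{i:\rho_i(\hat x)>0}\rho_i(\hat x)\hat x_i$.
\end{algorithmic}
\end{algorithm}

The last line is well defined, because $\rho_i(\hat x)>0$ implies $m_i(\hat x)>2\eta>\theta$.

\begin{theorem}\label{thm:general}
On the class of all realizable MDPs of Bellman rank at most $d$, Algorithm~\ref{alg:rec} is strongly $(L^{O(\log T)},\epsilon,\delta)$-list replicable, where $T=O(dH\log(2dH/\epsilon))$. It uses $L^{O(\log T)}\delta^{-2}\log(2/\delta)$ episodes.
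\end{theorem}

\section{Conclusion}

Under standard structural assumptions, list replicable RL is possible in exponentially large state spaces with an arbitrary realizable function class. Three questions remain. First, Theorem~\ref{thm:general} is quasi-polynomial, and we do not know whether low Bellman rank alone permits polynomial strong lists with polynomial sample complexity. Second, Theorem~\ref{thm:weak} returns a randomized policy, and we do not know whether its guarantee can be achieved with deterministic outputs. Third, its list size exceeds the lower bound by a factor of $\log|\F|$.

\appendix

\section{Missing Proofs in Section~\ref{sec:tools}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
The sets $\{i:\mu_i>\theta\}$ form a chain, so there are at most $K+1$ of them. The threshold is within $\Delta$ of some $\mu_i$ with probability at most $2K\Delta/\eta=\delta/2$.
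\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
Let $\xi_i'$ be independent exponential variables with rate $\sigma=\ln(2|I|/p)/\kappa$, and let $\xi_i=\min\{\xi_i',\kappa\}$. Then $\Pr[\xi\ne\xi']\le p/2$. For every real $a$ and every $t\ge0$,
\[
\Pr[\xi_i'>a+t]\ge e^{-\sigma t}\Pr[\xi_i'>a].
\]
Condition on the other coordinates, and take $a=\max_{j\ne i}(u_j+\xi_j')-u_i$. Taking expectations and summing over $i$ gives $\Pr[\mar(u+\xi')>t]\ge e^{-\sigma t}\ge1-\sigma t$, since ties have probability zero. Now set $t=p/(2\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
Each $x\in\C$ is the mean of a distribution on the $n$ generators. By Hoeffding's inequality, the average of $\lceil2a^2r^{-2}\ln(4|I|)\rceil$ samples from it is within $r$ of $x$ with positive probability. Hence $\C$ has an $r$-net whose size has logarithm at most $\lceil2a^2r^{-2}\ln(4|I|)\rceil\ln n$. This is Maurey's sampling argument.

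Let $Z$ be such an $(\alpha/2)$-net, with a point listed twice if needed to make $|Z|\ge2$. Put $\eta=\alpha/(40\ln(4|Z|))$. For $\xi\in[0,\alpha/2]^Z$, let $u_{\xi,x}(c)=\xi(c)-\|x-c\|$ for $c\in Z$. By Lemma~\ref{lem:perturb} with $p=1/2$, a random $\xi$ satisfies $\mar(u_{\xi,x})\ge5\eta$ with probability at least $1/2$, for each fixed $x$.

Let $Z'$ be an $\eta$-net as above, and draw $k=\lfloor\log_2|Z'|\rfloor+1$ independent vectors $\xi^1,\dots,\xi^k$. Since $|Z'|2^{-k}<1$, we can fix them so that each point of $Z'$ has margin at least $5\eta$ for some $\xi^i$. Define $c_i(x)=\win(u_{\xi^i,x})$ and $m_i(x)=\mar(u_{\xi^i,x})$.

Property (b) follows from \eqref{eq:margin}. It implies that each $x\in\C$ has some $m_i(x)\ge3\eta$. For $x\in\C$, the nearest point of $Z$ has score at least $-\alpha/2$, so the winner is within $\alpha$ of $x$. This proves (a).

For (c), let $q$ and $q'$ be the vectors of numerators at $x$ and $x'$. Then $\|q\|_1\ge\eta$, $\|q'\|_1\ge\eta/2$ and $\|q-q'\|_1\le2k\|x-x'\|$. Their normalizations differ by at most $2\|q-q'\|_1/\|q\|_1$ in $\ell_1$.
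\end{proof}

The next proof uses three known results.
\begin{itemize}
\item \emph{Johnson--Lindenstrauss} \cite{JL}. Every finite Euclidean set $U$ has a map to $\R^q$, with $q=O(\log(2|U|))$, that multiplies each distance by a factor in $[1/2,1]$.
\item \emph{Kirszbraun} \cite{Kir}. A $1$-Lipschitz map from a subset of a Euclidean space to $\R^q$ has a $1$-Lipschitz extension to the whole space.
\item \emph{Secluded partitions} \cite{VDPRV}. There is a partition of $\R^q$ into half-open unit cubes such that every closed maximum-norm ball of radius $1/(2q)$ meets at most $q+1$ cubes.
\end{itemize}
The first two are combined as in \cite{CDPW}.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $W=50\ln m$. For $\lambda\in\R^N$ and $x\in\C$, define
\[
Z(\lambda)=\sum_ie^{\langle\lambda,v_i\rangle},\qquad p_\lambda(i)=\frac{e^{\langle\lambda,v_i\rangle}}{Z(\lambda)},\qquad u_\lambda=\bigl(\sqrt{p_\lambda(i)}\bigr)_i,\qquad E_x(\lambda)=\ln Z(\lambda)-\langle\lambda,x\rangle .
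\]
The function $E_x$ is convex and nonnegative, and $E_x(0)=\ln m$. Fix a minimizer $\lambda(x)$ over $\|\lambda\|_1\le W$, and write $u(x)=u_{\lambda(x)}$.

\emph{The vector $u(x)$ determines $x$ approximately.} At $\lambda=\lambda(x)$, optimality gives $\langle\nabla E_x,\lambda\rangle\le-W\|\nabla E_x\|$. Convexity then gives $\ln m\ge W\|\nabla E_x\|$. Since $\nabla E_x=\sum_ip_\lambda(i)v_i-x$, the mean of $p_{\lambda(x)}$ is within $0.02$ of $x$. By Cauchy--Schwarz, the total variation distance between $p_\lambda$ and $p_{\lambda'}$ is at most $\|u_\lambda-u_{\lambda'}\|_2$. Therefore
\begin{equation}\label{eq:decode}
\|x-y\|\le0.04+\|u(x)-u(y)\|_2\qquad(x,y\in\C).
\end{equation}

\emph{Stability.} Let $\lambda=\lambda(x)$ and $\|\lambda'\|_1\le W$. Then
\[
\langle u_\lambda,u_{\lambda'}\rangle=\exp\Bigl(E_x\bigl(\tfrac{\lambda+\lambda'}2\bigr)-\tfrac{E_x(\lambda)+E_x(\lambda')}2\Bigr)\ge1-\frac{E_x(\lambda')-E_x(\lambda)}2,
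\]
and so
\begin{equation}\label{eq:hell}
\|u(x)-u_{\lambda'}\|_2^2\le E_x(\lambda')-E_x(\lambda(x)).
\end{equation}
We have $|E_x-E_y|\le W\|x-y\|$ on the $\ell_1$ ball. Taking $\lambda'=\lambda(y)$ thus gives $\|u(x)-u(y)\|_2^2\le2W\|x-y\|$.

\emph{A small cover.} Let $s=\lceil5000W^2\rceil$. Let $\lambda'$ be the average of $s$ independent random vectors in $\{0,\pm We_1,\dots,\pm We_N\}$, each with mean $\lambda(x)$. Hoeffding's lemma gives $\E Z(\lambda')\le Z(\lambda(x))e^{W^2/(2s)}$. By Jensen's inequality and \eqref{eq:hell}, some outcome has $\|u(x)-u_{\lambda'}\|_2\le0.01$. Hence all $u(x)$ lie within $0.01$ of a fixed set $U$ of size at most $(2N+1)^s$.

\emph{Rounding.} Extend a Johnson--Lindenstrauss map of $U$ to a $1$-Lipschitz map $\R^m\to\R^q$, where $q=O(\log^2m\log N)$. Let $\Gamma(x)$ be the image of $u(x)$. Passing to nearest points of $U$ gives $\|u(x)-u(y)\|_2\le0.06+2\|\Gamma(x)-\Gamma(y)\|_2$. Together with \eqref{eq:decode} and stability, this yields
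\[
\|x-y\|\le0.1+2\|\Gamma(x)-\Gamma(y)\|_2,\qquad \|\Gamma(x)-\Gamma(y)\|_2\le\sqrt{2W\|x-y\|}.
\]
Scale a secluded partition to side length $0.04/\sqrt q$. For each cube that meets $\Gamma(\C)$, fix one point of $\C$ that is mapped into it. Let $\mathrm{Round}(y)$ be the point fixed for the cube containing $\Gamma(y)$.

Choose $\eta_0$ by $\sqrt{2W\eta_0}=0.01q^{-3/2}$. As $y$ ranges over the points of $\C$ within $\eta_0$ of $x$, the image $\Gamma(y)$ meets at most $q+1$ cubes. Each cube has Euclidean diameter $0.04$, so $\|\Gamma(\mathrm{Round}(y))-\Gamma(x)\|_2\le0.05$. It follows that $\|\mathrm{Round}(y)-x\|\le0.2$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:weak}}\label{app:weak}

Let $\pi^\circ$ be the planner of $Q^*$. Every action it plays has gap at most $\epsilon/(2H)$, so
\begin{equation}\label{eq:canon}
V^*-V^{\pi^\circ}=\sum_h\E^{\pi^\circ}\bigl[V_h^*(s_h)-Q_h^*(s_h,a_h)\bigr]\le\epsilon/2 .
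\end{equation}
Define $\mathrm{dis}_h(f,s)=\Pr_{\omega\in G}[a_f(h,s,\omega)\ne a_{Q^*}(h,s,\omega)]$.

\begin{lemma}\label{lem:imitate}
The function $\hat f$ found in one repetition satisfies $\E_{\hat f}\sum_h\E^{\pi^\circ}[\mathrm{dis}_h(\hat f,s_h)]\le\epsilon/8$.
\end{lemma}

\begin{proof}
Let $\hat\pi$ follow the planner of $f^{(h)}$ at each level $h$. Let $\nu_h$ be the law of $(s_h,a_h)$ when $s_h$ is reached by $\hat\pi$ and $a_h$ is uniform. This is the law sampled at stage $h$. Let $q_h=Q_h^{\pi'}$ for the policy $\pi'$ of that stage. With probability at least $1-2H\tau$, every call to the continuation learner succeeds, and every $\mathrm{Loss}_h(f)$ is within $\tau$ of its expectation given $\pi'$. Assume that this event holds.

On the support of $\nu_h$ we have $0\le Q_h^*-q_h\le1$. Hence $\|Q_h^*-q_h\|_{L_2(\nu_h)}^2\le\tau$ and $\|f_h^*-q_h\|_{L_2(\nu_h)}^2\le4\tau$. The expectation of $\mathrm{Loss}_h(f)$ is $\|f_h-q_h\|_{L_2(\nu_h)}^2$ plus a term independent of $f$. Comparing with $f^*$ shows that both $f=f^{(h)}$ and $f=\hat f$ satisfy $\|f_h-q_h\|_{L_2(\nu_h)}^2\le6H\tau$. Consequently,
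\begin{equation}\label{eq:l1}
\E_{\nu_h}|f_h-Q_h^*|\le4\sqrt{H\tau}\qquad\text{for }f\in\{f^{(h)},\hat f\}.
\end{equation}

Let $\mathrm{err}(s)=\max_a|f_h(s,a)-Q_h^*(s,a)|$. The gaps of an action under $f$ and under $Q^*$ differ by at most $2\,\mathrm{err}(s)$. The two planners can disagree only if $\omega$ lies between these gaps for some action. Counting grid points gives
\[
\mathrm{dis}_h(f,s)\le\frac{4|A|H}{\epsilon}\,\mathrm{err}(s)+\frac{|A|}{n_G}.
\]
Since $\E^{\hat\pi}[\mathrm{err}(s_h)]\le|A|\,\E_{\nu_h}|f_h-Q_h^*|$, the bound \eqref{eq:l1} and the choices of $\tau$ and $n_G$ give $\E^{\hat\pi}[\mathrm{dis}_h(f,s_h)]\le\kappa$ for both functions.

Run $\hat\pi$ and $\pi^\circ$ with the same tolerances and transitions until their actions differ. By the bound for $f^{(0)},\dots,f^{(h-1)}$, they separate before level $h$ with probability at most $h\kappa$. Thus $\E^{\pi^\circ}[\mathrm{dis}_h(\hat f,s_h)]\le(h+1)\kappa$. Summing over $h$ and accounting for the failure event gives at most $H^2\kappa+2H^2\tau\le\epsilon/8$.
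\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
The vector $x=\E[v_{\hat f}]$ depends only on $M$ and the algorithm. By Hoeffding's inequality, $\|y-x\|\le\eta_0$ with probability at least $1-\delta$. By Lemma~\ref{lem:hard}, $c$ then lies in a list that is determined by $x$, has size $O(\log^2|\F|\log N)$, and consists of points within $1/5$ of $x$. Here $\log N=O(\log(|S||A|H/\epsilon))$.

Fix any $c$ in this list. Run $\pi^\circ$, and let $\omega_h$ be the tolerance it draws at level $h$. Lemma~\ref{lem:imitate} states that
\[
\E^{\pi^\circ}\sum_h\bigl(1-x(h,s_h,\omega_h,a_h)\bigr)\le\epsilon/8 .
\]
By Markov's inequality, with probability at least $1-\epsilon/2$ we have $x(h,s_h,\omega_h,a_h)\ge3/4$ for all $h$. On such a trajectory $c(h,s_h,\omega_h,a_h)>1/2$ for all $h$. Since $c(h,s,\omega,\cdot)$ is a probability vector, $\pi^c$ takes the same actions when given the same tolerances. Returns lie in $[0,1]$, so $V^{\pi^c}\ge V^{\pi^\circ}-\epsilon/2\ge V^*-\epsilon$ by \eqref{eq:canon}. The episode count follows from the loop bounds.
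\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
We check that OLIVE is a continuation learner with $n(\tau)\le\poly(L)$. The case $h=H-1$ is trivial. Otherwise, let $\pi\circ f$ follow $\pi$ through level $h$ and $\pi_f$ afterwards. In Section~\ref{sec:strong}, replace $\epsilon$ by $\tau$, and replace $B(f,g)$, $V_g$, $V^{\pi_f}$ and $V^*$ respectively by
\[
\frac1{2H}\sum_{j>h}\BE_j(\pi\circ f,g),\qquad \E^\pi V_{g,h+1}(s_{h+1}),\qquad \E^\pi V^{\pi_f}_{h+1}(s_{h+1}),\qquad \E^\pi V^*_{h+1}(s_{h+1}).
\]
The new matrix has rank at most $dH$ by the all-policy assumption. So \eqref{eq:basic} and Lemma~\ref{lem:potential} still hold, and rows can be probed as before.

Let $\sigma=\gamma/(5\sqrt T)$, which is at least $\zeta$. Estimate all $V_g$ and each probed row to accuracy $\sigma$, with total failure probability at most $\tau$. For $t=1,\dots,T$, let $f_t$ maximize the estimate of $V_g$ subject to $\max_{i<t}|\hat B(f_i,g)|\le2\sigma$, and probe $f_t$. The function $f^*$ is always feasible, so $V_{f_t}\ge V^*-3\sigma$. Also $\sum_{i<t}B(f_i,f_t)^2\le9T\sigma^2\le\gamma^2/2$, so some $f_t$ is certified. Return $\pi\circ f_t$ for the index $t$ that minimizes $\hat B(f_t,f_t)$. The suboptimality of this continuation is at most $3\sigma+2H(\gamma+2\sigma)\le\tau$.
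\end{proof}

\section{Missing Proofs in Section~\ref{sec:strong}}\label{app:strong}

We use barycentric spanners \cite{AK}. A finite set of vectors spanning a space of dimension $q$ contains $q$ vectors such that every member of the set is a combination of them with coefficients in $[-1,1]$. To see this, choose $q$ vectors that maximize the absolute determinant and apply Cramer's rule.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Take a spanner of the rows of $B$. Let $\phi_f$ be the coefficients of row $f$, and let $w_g$ be the entries of the spanner rows in column $g$. Pad both with zeros.

For (a), let $Y=\Sigma+\gamma^2I/(2D)$. Then $w_f^\top Yw_f\le\gamma^2$. Since $\langle\phi_f,w_f\rangle>\gamma$, Cauchy--Schwarz gives $\phi_f^\top Y^{-1}\phi_f\ge1$. Hence $\det(Y+\phi_f\phi_f^\top)\ge2\det Y$. For (b), the AM--GM inequality gives $\Phi(\Sigma)\le D\log_2(1+2DT/\gamma^2)<T$. For (c), suppose that no $f_t$ is certified. Applying (a) with $\Sigma=\sum_{i<t}\phi_{f_i}\phi_{f_i}^\top$ for $t=1,\dots,T$ contradicts (b).
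\end{proof}

\subsection{Fixed Seeds}

\begin{proof}[Proof of Lemma~\ref{lem:seeds}]
Draw $\xi_1,\dots,\xi_T$ independently as in Lemma~\ref{lem:perturb}, with $\kappa=\epsilon/4$ and $p=1/(2T)$. Fix a matrix $B'$. The vector $u_t-\xi_t$ depends only on $\xi_1,\dots,\xi_{t-1}$. So, with probability at least $1/2$, all margins of the path on $B'$ are at least $5\eta$.

Since $2^{-k_0}\mathcal N(\M,\eta/\Lambda)<1$, there are $k_0$ seeds that include such a seed for every $B'$ in a smallest $(\eta/\Lambda)$-cover. Given $M$, choose $B'$ in the cover within $\eta/\Lambda$ of $B_M$, and take its seed. While the two paths agree, their scores differ by at most $\eta$. By \eqref{eq:margin} and induction, the paths coincide and the margins on $B_M$ are at least $3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
First consider the path of any seed on the true matrix $B$. By \eqref{eq:basic} and realizability,
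\[
u_t(f_t)\ge u_t(f^*)\ge V^*-(1+\Lambda)\zeta\ge V^*-\epsilon/4 .
\]
It follows that $V_{f_t}\ge V^*-\epsilon/2$ and $\max_{i<t}|B(f_i,f_t)|\le2/\Lambda$. Since $4T/\Lambda^2\le\gamma^2/2$, Lemma~\ref{lem:potential}(c) shows that the path contains a certified function.

The $k_0$ true paths define $K$ numbers $\mar(u_t)$ and $B(f_t,f_t)-\gamma$, which depend only on $M$. With probability at least $1-\delta$, all probes are accurate and the stability conclusion of Lemma~\ref{lem:threshold} holds for these numbers. Assume that this event holds.

Suppose that the algorithm has followed the true path of the current seed before step $t$. Then $\|\hat u_t-u_t\|\le\Delta/2$, so $\mar(\hat u_t)$ and $\mar(u_t)$ lie on the same side of $\theta$. If the algorithm continues, then $\mar(\hat u_t)>\eta>\Delta$, and \eqref{eq:margin} shows that it selects the true $f_t$. Its halting test also agrees with the test on the true value. By induction, the trace is a function of the comparisons between $\theta$ and the $K$ numbers. It therefore takes at most $K+1$ values.

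The seed provided by Lemma~\ref{lem:seeds} is never abandoned, since $3\eta>\theta$. Its path contains a certified function, so the algorithm halts there at the latest. The function $f$ at which it halts has $V_f\ge V^*-\epsilon/2$ and $B(f,f)\le\gamma+\theta\le2\gamma$. By \eqref{eq:good}, the output is $\epsilon$-optimal. There are at most $K$ probes, each of accuracy $\delta/\poly(L,k_0)$, which gives the episode count.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:record}]
Fix $M$, put $\sigma=r/(6H)$, and write $P_jv(s,a)=\sum_{s'}P_j(s'\mid s,a)v(s')$. For each triple $(f,g,h)$, define
\begin{align*}
v_h(s)&=V_{g,h}(s)-R_h(s,\pi_{g,h}(s))-P_hV_{g,h+1}(s,\pi_{g,h}(s)),\\
v_j(s)&=P_jv_{j+1}(s,\pi_{f,j}(s))\qquad(j<h).
\end{align*}
The last term of $v_h$ is zero if $h=H-1$. Then $\BE_h(\pi_f,g)=v_0(s_0)$. Let $\mathcal G$ consist of all these functions, all $V_{g,h}$, and the constant $1$. It has at most $3H^2|\F|^2$ members, each bounded by $2$ in absolute value.

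\emph{Sampling a few states.} For $j\le H-2$, let $\mu_j$ be the average of a spanner of the rows of $P_j$. Then $P_j(s'\mid s,a)\le d\,\mu_j(s')$ for all $s,a,s'$. Draw $z_1,\dots,z_m$ independently from $\mu_j$, and define the weights
\[
W_j(s,a,i)=\frac{P_j(z_i\mid s,a)}{m\,\mu_j(z_i)}\in[0,d/m].
\]
For $v\in\mathcal G$, the sum $\sum_iW_j(s,a,i)v(z_i)$ is an average of $m$ independent variables in $[-2d,2d]$ with mean $P_jv(s,a)$. By Hoeffding's inequality and a union bound, for some $m=O(d^2\sigma^{-2}\log(|S||A||\F|H))$ we can fix the samples so that all these sums have error at most $\sigma$. Let $Z_{j+1}$ be the list sampled from $\mu_j$, and let $Z_0=(s_0)$.

Round the weights down to multiples of $\sigma/m$. The error for each $v\in\mathcal G$ is now at most $3\sigma$. Since $1\in\mathcal G$, the rounded weights of each pair $(s,a)$ sum to at most $1+\sigma$. Also round the mean rewards down to multiples of $\sigma$.

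\emph{The record.} Record the lists $Z_j$, together with the rounded weights and rewards at level $j$ for $s\in Z_j$ and $a\in A$. The number of possible records has logarithm at most
\[
Hm\ln|S|+Hm^2|A|\ln(1+d/\sigma)+Hm|A|\ln(1+1/\sigma).
\]
From the record and $\F$, evaluate the recursion for $v_h,\dots,v_0$ on $Z_h,\dots,Z_0$, using the rounded weights and rewards. Let $e_j$ be the largest error on $Z_j$. Then $e_h\le4\sigma$. Since the true $v_{j+1}$ belongs to $\mathcal G$, we also have $e_j\le3\sigma+(1+\sigma)e_{j+1}$. Hence $e_0\le4\sigma H(1+\sigma)^H\le12\sigma H$. The record therefore determines a matrix within $6\sigma H=r$ of $B_M$, and these matrices form the required cover.
\end{proof}

\subsection{Recursive Merging}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
For $(h,s,a,\bar r,s')\in[H]\times S\times A\times\{0,1\}\times S$, consider the vector
\[
y(g)=\tfrac12\bigl(g_h(s,a)-\bar r-V_{g,h+1}(s')\bigr).
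\]
In the $V$-type case, multiply $y(g)$ by $|A|\,\one[\pi_{g,h}(s)=a]$. These vectors lie in $[-b,b]^\F$. Choose $h$ uniformly and reach $s$ by $\pi_f$. Choose $a$ by $\pi_f$ for $Q$-type and uniformly for $V$-type. Let $s'$ be the next state (arbitrary at the last level), and let $\bar r$ be a Bernoulli variable with mean $R_h(s,a)$. The resulting random vector has mean $B(f,\cdot)$. So $\ell_f$ is the mean of the coordinatewise product of two independent copies. We take all such products as generators.
\end{proof}

We analyze Algorithm~\ref{alg:rec} through an \emph{ideal tree} that depends only on $M$. Define $\Psi_0(z)=\ell_{f(z)}$. For $j\ge1$, define
\begin{equation}\label{eq:ideal}
x=\Psi_{j-1}(z),\qquad z_i=z+2^{j-1}c_i(x),\qquad \Psi_j(z)=\frac12x+\frac12\sum_{i=1}^k\rho_i(x)\Psi_{j-1}(z_i).
\end{equation}
By induction and Lemma~\ref{lem:soft}(c), each $\Psi_j(z)$ is a convex combination of the vectors $\ell_f$. It therefore lies in $\C\cap[0,1]^\F$.

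The root of the tree is $(J,0)$. A node $(j,z)$ with $j\ge1$ has child $0$ equal to $(j-1,z)$, and child $i$ equal to $(j-1,z_i)$ for $1\le i\le k$. The root has \emph{time} $0$. If $(j,z)$ has time $t$, then child $0$ has time $t$ and the other children have time $t+2^{j-1}$. Thus $t+2^j\le T$ at every node. The root is \emph{active}. The active children of an active node are child $0$ and the children $i$ with $\rho_i(x)>0$.

\begin{lemma}\label{lem:progress}
At every leaf $(0,z)$ we have $V_{f(z)}\ge V^*-\zeta$. At some active leaf, $f(z)$ is certified.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, every $\ell_f$ satisfies $\ell_f(f^*)\le\zeta^2\le\alpha$. The same holds for every $x$ in \eqref{eq:ideal}, so the coordinate $f^*$ of $c_i(x)$ is at most $2\alpha$. A node with time $t$ thus has $z(f^*)\le2\alpha t\le\beta$. Hence $f^*$ is feasible in the definition of $f(z)$. This proves the first claim, and also shows that $z(f(z))\le\beta$.

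Suppose that $f(z)$ is not certified at any active leaf. Assign a positive semidefinite matrix $X$ to each node. At a leaf, let $X=\phi_{f(z)}\phi_{f(z)}^\top$. At an internal node, let $X=\frac12X_0+\frac12\sum_{i=1}^k\rho_i(x)X_i$, where $X_i$ is the matrix of child $i$. Then $\operatorname{tr}X\le D$ and $w_g^\top Xw_g=\Psi_j(z)(g)$ for all $g$.

We claim that, at each active node $(j,z)$ with time $t$, every $\Sigma\succeq0$ satisfies
\begin{equation}\label{eq:claim}
w_g^\top\Sigma w_g\le z(g)+t\alpha\ \text{ for all }g\quad\Longrightarrow\quad\Phi(\Sigma+2^jX)\ge\Phi(\Sigma)+2^j .
\end{equation}
We argue by induction on $j$. At a leaf, the hypothesis gives $w_{f(z)}^\top\Sigma w_{f(z)}\le\beta+T\alpha\le\gamma^2/2$, and Lemma~\ref{lem:potential}(a) applies.

At an internal node, let $\Sigma'=\Sigma+2^{j-1}X_0$. The claim for child $0$ gives $\Phi(\Sigma')\ge\Phi(\Sigma)+2^{j-1}$. By Lemma~\ref{lem:soft}(a), for all $i\ge1$ and all $g$,
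\[
w_g^\top\Sigma'w_g\le z(g)+t\alpha+2^{j-1}x(g)\le z_i(g)+(t+2^{j-1})\alpha .
\]
So the claim applies to $\Sigma'$ at every active child $i\ge1$. Concavity of $\Phi$ now gives
\[
\Phi(\Sigma+2^jX)=\Phi\Bigl(\sum_{i=1}^k\rho_i(x)\bigl(\Sigma'+2^{j-1}X_i\bigr)\Bigr)\ge\Phi(\Sigma')+2^{j-1}\ge\Phi(\Sigma)+2^j .
\]
This proves \eqref{eq:claim}. At the root, the choice $\Sigma=0$ yields $\Phi(TX)\ge T$, contradicting Lemma~\ref{lem:potential}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The ideal tree has $(k+1)^J$ leaves and $((k+1)^J-1)/k$ internal nodes. Collect the number $B(f(z),f(z))-\gamma$ from each leaf and the numbers $m_1(x),\dots,m_k(x)$ from each internal node. These are at most $K$ numbers, and they depend only on $M$. With probability at least $1-\delta$, all probes are accurate and the stability conclusion of Lemma~\ref{lem:threshold} holds for them. Assume that this event holds.

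We prove by induction on $j$ that a call to \textsc{Explore} at a node $(j,z)$ of the ideal tree has three properties:
\begin{itemize}
\item all its recursive calls are made at nodes of the ideal tree;
\item all its comparisons with $\theta$ agree with those of the corresponding ideal numbers;
\item if it returns, the returned vector is within $\Delta_j$ of $\Psi_j(z)$.
\end{itemize}
For $j=0$, these follow from the accuracy of the probe.

Let $j\ge1$, and suppose that the call to child $0$ returns. Then $\|\hat x-x\|\le\Delta_{j-1}\le\Delta/2\le\eta/4$. By Lemma~\ref{lem:soft}(b), $m_i(\hat x)$ is within $\Delta$ of $m_i(x)$, so the two lie on the same side of $\theta$. If $m_i(\hat x)>\theta$, then $m_i(\hat x)>2\|\hat x-x\|$, and so $c_i(\hat x)=c_i(x)$. The corresponding call is thus made exactly at child $i$. If all calls return, Lemma~\ref{lem:soft}(c) and $\|\Psi_{j-1}(z_i)\|\le1$ bound the error of the result by
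\[
\frac12\Delta_{j-1}+\frac12\Bigl(\Delta_{j-1}+\frac{4k}\eta\Delta_{j-1}\Bigr)=\Delta_j .
\]
This completes the induction.

The trace is therefore a function of the comparisons between $\theta$ and the ideal numbers, and takes at most $K+1$ values. If $\rho_i(x)>0$, then $m_i(x)>2\eta>\theta$, so every active node is visited unless the algorithm halts earlier. By Lemma~\ref{lem:progress}, it halts at some leaf. The function $f$ of that leaf satisfies $V_f\ge V^*-\epsilon/2$ and $B(f,f)\le\gamma+\theta\le2\gamma$. By \eqref{eq:good}, the output is $\epsilon$-optimal.

Finally, $K=L^{O(J)}$ and $1/\Delta_0=L^{O(J)}/\delta$, with $J=\log_2T$. There are at most $K$ probes, which gives the episode count.
\end{proof}

\section{Hardness Results}\label{app:hard}

Both results allow randomized output policies.

\begin{theorem}\label{thm:lb1}
For every $N\ge2$ there is a class of rank-one MDPs with $H=|A|=2$, $|S|=N$, $|\F|\le N$ and $Q^*\in\F$ that has the following property. If, for some $\epsilon<1/4$ and every $\delta>0$, it has a weakly $(k,\epsilon,\delta)$-list replicable algorithm, then $k\ge(\log_2N)^2/72$.
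\end{theorem}

\begin{proof}
By \cite[Theorem 1.2]{GZ}, there is a class of at most $N$ binary concepts on $N$ points with the following property. For every fixed error below $1/2$, a realizable learner that achieves list size $k$ at every confidence level has $k\ge(\log_2N)^2/72$.

Given a concept $c$ and a distribution $\mu$ on these points, let every action at level $0$ lead to $s_1\sim\mu$, and let the only reward be $\one[a_1=c(s_1)]$. This MDP has rank one, and $Q^*$ depends only on $c$. One labeled example simulates one episode. Replacing an $\epsilon$-optimal policy by its most likely action at each state gives a classifier with error at most $2\epsilon<1/2$, and does not enlarge the list. The algorithms for $\delta=1/2,1/3,\dots$ combine into one learning rule by assigning them distinct, sufficiently large sample sizes.
\end{proof}

For the second result we use the local Borsuk--Ulam theorem \cite{CCMY}: if finitely many open sets cover the sphere $\mathbb S^q$ and none contains an antipodal pair, then some point lies in more than $q/2$ of them. The passage from a learner to an open cover follows \cite{CMY,CCMY}.

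\begin{theorem}\label{thm:lb2}
Let $n\ge5$ and $N=2^n$. There is a class $\M$ with $H=2n+2$, $|A|=2$, $|S|=4N$, $|\F|=N$ and $Q^*\in\F$ such that:
\begin{enumerate}
\item[(a)] an $\epsilon$-optimal policy can be found with probability at least $1-\delta$ from $O(\epsilon^{-2}\log^2(2/\delta))$ episodes;
\item[(b)] every weakly $(k,1/4,1/4)$-list replicable algorithm on $\M$ that uses at most $N/8$ episodes has $k\ge N/24$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.} Let $\mathcal X$ be the set of $x\in[-1,1]^{\{0,1\}^n}$ with at least $N/4$ coordinates equal to $1$. For $x\in\mathcal X$ and $w\in\{0,1\}^n$, define $M_{x,w}$ as follows. The first $n$ actions select a leaf $y$ of a binary tree. From $y$, either action leads to an absorbing state $s_+$ with probability $(1+x_y)/2$, and otherwise to the root of a second binary tree of depth $n$. At the last level, the reward is $1$ at $s_+$ and at leaf $w$ of the second tree. All other rewards are $0$. A tree state at any level other than its own has reward $0$ and leads to a sink.

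Here $V^*=1$, and $Q^*$ depends only on $w$. Let $\F$ consist of these $N$ functions.

\emph{Part (a).} Draw $O(\log(2/\delta))$ random leaves of the first tree. With probability at least $1-\delta/2$, one has $x_y=1$. Estimate the probability of reaching $s_+$ from each of them to accuracy $\epsilon/2$, and return a policy that goes to the best one.

\emph{Part (b).} Let $M_x$ be the same MDP with no reward in the second tree. Let $p_x(\pi)$ be the probability that the algorithm outputs $\pi$ on $M_x$. Let $g_x(\pi)$ be the probability that $\pi$ reaches $s_+$, and let $o_w(\pi)$ be the probability that $\pi$ reaches $w$ when started at the root of the second tree.

Fix $x\in\mathcal X$. A run on $M_x$ visits at most $N/8$ leaves of the second tree, and its output $\pi$ has $o_w(\pi)\ge1/4$ for at most four leaves. By averaging, there is a leaf $w$ for which the probability that either event occurs is at most $(N/8+4)/N\le1/4$. The runs on $M_x$ and $M_{x,w}$ can be coupled to coincide unless $w$ is visited. So, with probability at least $1/2$, the output on $M_x$ belongs to the list of $M_{x,w}$ and has $o_w(\pi)<1/4$. Its value in $M_{x,w}$ is then at least $3/4$ and at most $g_x(\pi)+o_w(\pi)$. Hence some policy $\pi$ has $p_x(\pi)\ge1/(2k)$ and $g_x(\pi)>1/2$.

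It follows that the sets
\[
U_\pi=\{x\in\mathcal X:p_x(\pi)>1/(3k),\ g_x(\pi)>1/2\}
\]
cover $\mathcal X$. They are relatively open, because $p_x(\pi)$ is continuous in $x$ when the number of episodes is bounded. Each point lies in fewer than $3k$ of them. None contains both $x$ and $-x$, since $g_{-x}(\pi)=1-g_x(\pi)$.

It remains to map a sphere into $\mathcal X$. Choose vectors $a_y\in\R^{N/4+1}$ for $y\in\{0,1\}^{n-1}$, such that any $N/4+1$ of them are linearly independent. For a unit vector $u$, at least $N/4$ of the $N/2$ numbers $\langle a_y,u\rangle$ are nonzero. By compactness, at least $N/4$ of them have absolute value at least some $c>0$ independent of $u$. Let $x_{y0}(u)$ be $\langle a_y,u\rangle/c$ clipped to $[-1,1]$, and let $x_{y1}(u)=-x_{y0}(u)$. This is a continuous odd map $\mathbb S^{N/4}\to\mathcal X$. Pull back the cover and take a finite subcover. The local Borsuk--Ulam theorem gives $3k>N/8$.
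\end{proof}

\end{document}
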